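\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}
\title{Mixed Risk versus True Risk:\\ A Sharp Inequality for Domain Mixup}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Domain mixup trains a robust classifier on averages of samples from one class, but the classifier is then used on unmixed samples. We ask what the mixed risk says about the true risk, and answer for log-concave classes in every dimension. Our main result is that if a log-concave vector misses a convex set with probability $p$, then a convex combination of independent copies misses it with probability at most that of the same combination of standard exponentials exceeding $\log(1/p)$. For a midpoint this is $p^2(1+2\log(1/p))$. The bound is attained and needs no symmetry. We deduce an asymptotically sharp fairness guarantee for linear classifiers with $C$ classes. If the best achievable worst-class adversarial risk is $r$, then training on averages of $k$ samples leaves a class of prior $\pi$ with true adversarial risk at most about $r\pi^{-1/k}((C-1)\log(1/r))^{1-1/k}$. Unequal mixing weights can lose a power of $r$.
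\end{abstract}

\section{Introduction}
Adversarial training (AT) \cite{madry} minimizes an average over classes, and it can leave some classes far less robust than others \cite{xu,ma}. Proposed remedies include optimizing the worst class directly \cite{pethick,wat} and adapting the perturbations to the class \cite{tail}. Zhong and Tandon \cite{zt} proposed a simpler one, based on mixup \cite{mixup}: run AT on convex combinations of samples that share a label. They analyze this \emph{domain mixup} for two spherical Gaussian classes.

Their class-wise risk formulas use the variance of the mixed data, so they describe mixed test inputs. For Gaussian data and a single decision hyperplane one can convert to unmixed inputs, because mixing only rescales the noise. In general, mixing also changes the shape of the tails, which is known to matter for worst-class error \cite{chaudhuri}. With more than two classes, the region of correct decisions is moreover a polyhedron. This raises the question of this paper: \emph{how far can mixing move the risk of a class, and how fair is the mixup classifier on unmixed data?}

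Probability theory answers special cases. For one half-space and log-concave data, sharp bounds follow from the convex ordering of van Zwet \cite{zwet} and Barlow and Proschan \cite{bp}. The Chernoff exponent, which governs averages of many samples, is compared with half-space probabilities in \cite{bc,gp}. For general convex sets, Landau and Shepp \cite{ls} cover Gaussian data. Proschan \cite{proschan} and Olkin and Tong \cite{ot} show that averaging does not lower the probability of a convex set when both the set and the log-concave law are symmetric, but they give no rate. Recently, Zhang \cite{zhang} bounded tails of norms of log-concave vectors by tails of linear functionals, at the cost of a constant factor in the threshold. We know of no earlier sharp bound for general log-concave laws and convex sets.

\textbf{Main Contributions}
We show that, under a log-concave law, every convex set of nontrivial measure is a sublevel set of a convex function that is exactly exponentially distributed. This gives a sharp bound on the mixed risk that depends on neither the dimension nor the number of faces. It also gives a peakedness theorem without symmetry: mixing pairs never lowers the probability of a convex set that has probability at least $0.7153\ldots$, and this constant is optimal. We then determine the worst-case true risk of the mixup classifier. Equal weights replace the class imbalance by its $k$th root and charge a logarithmic factor. That factor is necessary, so on balanced classes mixup can increase the disparity by an unbounded factor.

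\section{Preliminaries and Problem Statement}
We consider inputs in $\RR^d$ and labels $1,\dots,C$, where $C\ge2$. We write $m=C-1$. A probability measure $\mu$ is \emph{log-concave} if
\begin{equation}\label{eq:lc}
\mu(\theta A+(1-\theta)B)\ge\mu(A)^\theta\mu(B)^{1-\theta}
\end{equation}
for all closed sets $A,B$ and $0<\theta<1$. Equivalently, $\mu$ has a log-concave density on the affine hull of its support \cite{borell}.

\begin{definition}\label{def:data} (Data Distribution)
Class $c$ has prior $\pi_c>0$ and a log-concave law $\mu_c$. No relation between the laws of different classes is assumed.
\end{definition}
This includes the model of \cite{zt}, Gaussians with arbitrary covariances, and uniform laws on convex bodies.

\vspace{5pt}
\noindent\textbf{Adversarial Risk} A linear classifier $f$ has scores $f_c(x)=\langle w_c,x\rangle+b_c$. Ties count as errors. For a budget $\epsilon\ge0$, the inputs assigned to class $c$ under every $\ell_\infty$ perturbation form the set
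\[
K_c(f)=\bigcap_{j\ne c}\{x: f_c(x)-f_j(x)>\epsilon\|w_c-w_j\|_1\}.
\]
This is an intersection of $m$ half-spaces, where we count $\emptyset$ and $\RR^d$ as half-spaces. Our upper bounds use only this fact, so they hold for perturbations in any norm. The \emph{true risk} of class $c$ and the disparity are
\[
R^c(f)=1-\mu_c(K_c(f)),\quad \Delta(f)=\max_{c,j}\,(R^c(f)-R^j(f)).
\]
The natural risk is the case $\epsilon=0$.

\vspace{5pt}
\noindent\textbf{Domain Mixup Classifier} Fix positive weights $\lambda=(\lambda_1,\dots,\lambda_k)$ with sum $1$. For a random vector $X$, let $X_\lambda=\sum_i\lambda_iX_i$, where the $X_i$ are independent copies of $X$. With $X\sim\mu_c$, the \emph{mixed risks} are
\[
R^c_\lambda(f)=\PP(X_\lambda\notin K_c(f)),\quad R_\lambda(f)=\sum_c\pi_cR_\lambda^c(f).
\]
Given a family $\mathcal F$ of linear classifiers, we call $\hat f\in\mathcal F$ a \emph{$\delta$-minimizer} if $R_\lambda(\hat f)\le\inf_{\mathcal F}R_\lambda+\delta$. Ordinary AT is the case $k=1$, and the method of \cite{zt} is the case $k=2$.

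\vspace{5pt}
\noindent\textbf{Comparison Functions} Let $E,E_1,E_2,\dots$ be independent exponential variables of mean one, and let $S_\lambda=\sum_i\lambda_iE_i$. Define
\begin{align*}
U_\lambda(p)&=\PP(S_\lambda>\log(1/p)),\\
L_\lambda(p)&=1-U_\lambda(1-p),\\
L_{\lambda,m}(p)&=\min\Big\{\sum_{j=1}^mL_\lambda(p_j):p_j\ge0,\ \sum_{j=1}^mp_j=p\Big\}.
\end{align*}
The functions $U_\lambda$ and $L_\lambda$ are continuous increasing bijections of $[0,1]$. For $k=1$ all three functions are the identity.

We recall the two known results closest to ours. In both, $X$ is log-concave and $p=\PP(X\notin K)$.

\begin{proposition}\label{prop:half} \cite{zwet,bp} (One Half-Space)
If $K$ is a half-space, then $L_\lambda(p)\le\PP(X_\lambda\notin K)\le U_\lambda(p)$.
\end{proposition}
This is the standard convex ordering argument. On the line, $G(x)=-\log\PP(X>x)$ is convex and $G(X)$ is exponential, so Jensen's inequality applies.

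\begin{proposition}\label{prop:sym} \cite{proschan,ot} (Symmetric Sets)
If the law of $X$ and the convex set $K$ are symmetric about the origin, then $\PP(X_\lambda\notin K)\le p$.
\end{proposition}

Proposition \ref{prop:half} and a union bound give $mU_\lambda(p)$ for a polyhedron with $m$ faces, which becomes vacuous as $m$ grows. Its proof does not extend by dilating $K$, since $-\log\PP(\|X\|>t)$ need not be convex in $t$. Convexity already fails for $X$ uniform on $[-1,3]$.

\vspace{5pt}
\noindent\textbf{Problem Statement} We seek the best bounds on $R^c_\lambda(f)$ in terms of $R^c(f)$. We then compare the true risks of the mixup classifier with the best achievable worst-class risk,
\[
r^*(\mathcal F)=\inf_{f\in\mathcal F}\max_cR^c(f).
\]

\section{Main Results and Discussion}
We first construct a substitute for the function $G$ above (Theorem \ref{th:level}) and use it to compare mixed and true risks (Theorem \ref{th:mix}). We then derive the fairness guarantee (Theorem \ref{th:fair}) and show that it is sharp (Theorem \ref{th:sharp}).

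\begin{theorem}\label{th:level} (Exponential Level Function)
Let $X$ have a log-concave law $\mu$ on $\RR^d$, and let $K$ be convex with $\mu(K)=1-e^{-s}$, where $0<s<\infty$. There is a convex function $G:\RR^d\to[0,\infty]$ such that $G(X)$ is exponential with mean one and $K=\{G\le s\}$ up to a $\mu$-null set.
\end{theorem}
Appendix \ref{app:level} contains the proof. It splits the exterior of a polyhedron into one convex cell per face. It then moves the faces at different speeds, so that the masses of the cells keep their proportions.

\begin{theorem}\label{th:mix} (Mixed versus True Risk)
Let $X$ be log-concave, let $K$ be convex, and let $p=\PP(X\notin K)$. For all weights $\lambda$,
\begin{equation}\label{eq:upper}
\PP(X_\lambda\notin K)\le U_\lambda(p),
\end{equation}
with equality for $X=E$ and $K=[0,\log(1/p)]$. Consequently, under Definition \ref{def:data}, every linear classifier satisfies
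\begin{equation}\label{eq:two}
L_{\lambda,m}(R^c(f))\le R^c_\lambda(f)\le U_\lambda(R^c(f)).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:peak} (Peakedness without Symmetry)
Let $s_0=1.2564\ldots$ be the positive root of $e^s=1+2s$, and let $p_0=e^{-s_0}=0.2846\ldots$. If $k=2$ and $p\le p_0$ in Theorem \ref{th:mix}, then $\PP(X_\lambda\notin K)\le p$. For every $p\in(p_0,1)$ this conclusion can fail.
\end{corollary}
Both statements are proved in Appendix \ref{app:mix}.

\begin{remark}
For midpoints, \eqref{eq:upper} reads
\[
\PP\Big(\frac{X_1+X_2}{2}\notin K\Big)\le p^2\Big(1+2\log\frac1p\Big).
\]
Convexity alone says that at least one endpoint must miss $K$. The theorem says that, up to a logarithm, the event is as rare as both endpoints missing $K$. With equal weights and $k\to\infty$, we recover the log-concave form of Gr\"unbaum's inequality \cite{lv}: a closed convex set of probability greater than $1-1/e$ contains the mean.
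\end{remark}

\begin{remark}
The proof also covers $\gamma$-concave laws \cite{borell}, for which the right side of \eqref{eq:lc} is the power mean of order $\gamma\neq0$ (for sets of positive measure). One replaces $e^{-t}$ by $(1-\gamma t)^{1/\gamma}$, for $\gamma t<1$, throughout Appendix \ref{app:level}. Then \eqref{eq:upper} holds with the $E_i$ having this survival function and $\log(1/p)$ replaced by $(1-p^\gamma)/\gamma$. This includes multivariate Student laws.
\end{remark}

We now turn to the trained classifier.

\begin{theorem}\label{th:fair} (Fair Robustness on Unmixed Data)
Assume Definition \ref{def:data}. Let $\mathcal F$ be any family of linear classifiers with $r^*(\mathcal F)\le r\le1$, and let $\hat f$ be a $\delta$-minimizer. For every class $c$,
\begin{equation}\label{eq:fair}
\pi_c\,L_{\lambda,m}(R^c(\hat f))\le U_\lambda(r)+\delta.
\end{equation}
If the weights are equal, $\delta=0$, and $r=e^{-s}$ with $s>1$, then
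\begin{equation}\label{eq:explicit}
\frac{R^c(\hat f)}{1+2R^c(\hat f)}\le r\Big(\frac{s}{(s-1)\pi_c}\Big)^{1/k}(ms)^{1-1/k}.
\end{equation}
\end{theorem}
The proof is in Appendix \ref{app:fair}.

\begin{remark}
Take $C=2$, $\pi_c=10^{-3}$ and $r=10^{-4}$. Ordinary AT guarantees $R^c\le r/\pi_c=0.1$. Inequality \eqref{eq:explicit} gives $R^c\le0.0104$ for $k=2$ and $R^c\le0.0015$ for $k=10$. These bounds hold in every dimension and for every budget $\epsilon$ at which $r$ is achievable.
\end{remark}

To state sharpness, give class $1$ the prior $\pi\in(0,1)$ and each other class the prior $(1-\pi)/m$. For $r\in(0,1)$, put
\begin{equation}\label{eq:rho}
\rho=\Big(k!\,\lambda_1\cdots\lambda_k\,m^{k-1}\,\frac{U_\lambda(r)}{\pi}\Big)^{1/k}.
\end{equation}
Table \ref{tab} gives the size of $\rho$ for several choices of weights.

\begin{theorem}\label{th:sharp} (Worst Case of Domain Mixup)
Fix $C$, $\lambda$ and $\epsilon\ge0$. Below, $o(1)\to0$ as $\rho\to0$, uniformly in $\pi$, and $\hat f$ is any $\delta$-minimizer with $\delta$ small enough for the given instance.
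\begin{enumerate}
\item[(i)] For all log-concave classes and every family with $r^*(\mathcal F)\le r$, we have $R^1(\hat f)\le(1+o(1))\rho$.
\item[(ii)] There are log-concave classes and a family with $r^*(\mathcal F)\le r$ such that
\[
R^1(\hat f)-R^2(\hat f)\ge(1-o(1))\rho.
\]
\item[(iii)] There are log-concave classes such that the family of all linear classifiers has $r^*(\mathcal F)\le r$ and
\[
R^1(\hat f)-R^2(\hat f)\ge(1-o(1))(1-\pi)^{1/k}\rho.
\]
\end{enumerate}
\end{theorem}
Appendix \ref{app:sharp} gives the proof.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{|l|c|}
\hline
Weights & $\rho$ as $r\to0$\\
\hline
No mixing & $r/\pi$\\
\hline
$(1/2,1/2)$ & $r\sqrt{m\log(1/r)/\pi}$\\
\hline
$(1/k,\dots,1/k)$ & $r\,\pi^{-1/k}(m\log(1/r))^{1-1/k}$\\
\hline
$(\lambda_1,\lambda_2)$, $\lambda_1>\lambda_2$ & $r^{1/(2\lambda_1)}\lambda_1\sqrt{2\lambda_2m/((\lambda_1-\lambda_2)\pi)}$\\
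\hline
\end{tabular}
\caption{Worst-case true risk of a class of prior $\pi$, from \eqref{eq:rho}, \eqref{eq:pair} and \eqref{eq:gamma}.}
\label{tab}
\end{table}

\begin{remark}
For equal weights, $\rho/r$ is asymptotically a weighted geometric mean of $1/\pi$ and $m\log(1/r)$. To leading order, mixup therefore improves the worst case exactly when
\[
1/\pi>(C-1)\log(1/r).
\]
For balanced classes, ordinary AT has $\Delta\le Cr$. On the instances in (iii), mixup with any fixed $k\ge2$ has $\Delta/r\to\infty$. Thus it can increase the disparity by an unbounded factor. When the priors are known, reweighting the classes equally also gives the bound $Cr$, which is better than the worst case of mixup for small $r$.
\end{remark}

\begin{remark}
Let $\lambda_1$ be the largest weight. Since $\lambda_1E_1\le S_\lambda\le\lambda_1\sum_iE_i$, we have $\rho=r^{1/(k\lambda_1)+o(1)}$ for fixed $\pi$. Equal weights are thus the only fixed weights that avoid a polynomial loss. For example, $\lambda=(0.7,0.3)$ can turn an achievable risk $r$ into a risk of order $r^{5/7}$.
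\end{remark}

\section{Conclusion}
Among all log-concave laws and all convex sets of a given probability, averaging helps least for an exponential variable and a half-line. This fact yields a fairness guarantee for domain mixup on unmixed data. The guarantee has the exact leading constant over arbitrary families of linear classifiers. For the family of all linear classifiers, our upper and lower bounds differ by the factor $(1-\pi)^{1/k}$, which tends to one for a rare class. The results concern population risks under the $0/1$ loss. They do not address finite samples or classifiers with nonconvex decision regions.

\appendices
\section{Proof of Theorem \ref{th:level}}\label{app:level}
The cells below are those of a power diagram. Prescribing their masses is semi-discrete optimal transport \cite{aha}, and the monotonicity argument in Step 2 is standard there \cite{cko}. Interpolating matched pieces of a log-concave measure is the idea behind displacement convexity \cite{mccann}. It is applied to pieces with a common label distribution in \cite{zhang}. We prove everything that we need.

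\begin{proof}
Work in the affine hull of the support, and set $G=\infty$ outside it. We may then assume that $\mu$ has a density. In Steps 1--3, $K$ is a closed polyhedron.

\emph{Step 1: Cells.} Write $K=P(h^0)$, where
\[
P(h)=\{x:\langle u_j,x\rangle\le h_j,\ j=1,\dots,n\}
\]
and $u_1,\dots,u_n$ are distinct unit vectors. For $h\in\RR^n$, let $Q_j(h)$ be the set of $x$ such that
\[
\langle u_j,x\rangle-h_j\ge\max\{0,\ \max_i(\langle u_i,x\rangle-h_i)\},
\]
and let $M_j(h)=\mu(Q_j(h))$. These masses have three properties.
\begin{enumerate}
\item[(a)] Each $M_j$ is continuous, and $\sum_jM_j(h)=1-\mu(P(h))$. Indeed, ties occur only on finitely many hyperplanes.
\item[(b)] $M_j$ is nondecreasing in $h_i$ for each $i\ne j$.
\item[(c)] $M_j(\theta h+(1-\theta)h')\ge M_j(h)^\theta M_j(h')^{1-\theta}$ for $0<\theta<1$.
\end{enumerate}
For (c), note that $Q_j(h)$ is defined by inequalities that are linear in $(x,h)$. Hence $Q_j(\theta h+(1-\theta)h')$ contains $\theta Q_j(h)+(1-\theta)Q_j(h')$, and \eqref{eq:lc} applies.

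Delete all constraints with $M_j(h^0)=0$. The points added to $K$ lie in the deleted cells, so they form a null set. The remaining cells can only grow. We may thus assume that
\[
M_j(h^0)=\omega_je^{-s},\qquad\omega_j>0,\qquad\textstyle\sum_j\omega_j=1.
\]

\emph{Step 2: Prescribing the masses.} For $t>0$ define the closed sets
\begin{align*}
A_t&=\{h:M_j(h)\ge\omega_je^{-t}\text{ for all }j\},\\
B_t&=\{h:M_j(h)\le\omega_je^{-t}\text{ for all }j\}.
\end{align*}
We will use the inequalities
\begin{equation}\label{eq:sand}
M_j(h)\le\PP(\langle u_j,X\rangle\ge h_j)\le\textstyle\sum_iM_i(h).
\end{equation}
By the left one, $B_t$ contains every $h$ whose coordinates are all large. By the right one and $e^{-t}<1$, each coordinate is bounded below on $B_t$. So $\sum_jh_j$ attains its minimum on $B_t$. Suppose that the $j$th constraint is strict at a minimizer. Lowering $h_j$ slightly preserves this constraint by (a) and the others by (b), a contradiction. All constraints are therefore equalities, and $A_t$ is nonempty.

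By the left inequality in \eqref{eq:sand}, each coordinate is bounded above on $A_t$. Let $H(t)$ maximize $\sum_jh_j$ on $A_t$. A strict constraint would allow us to raise a coordinate, again by (a) and (b). Hence $M_j(H(t))=\omega_je^{-t}$ for all $j$, and
\begin{equation}\label{eq:mass}
\mu(P(H(t)))=1-e^{-t}.
\end{equation}

The set $A_t$ is closed under the coordinatewise maximum $h\vee h'$. Indeed, if $h_j\ge h_j'$, then $M_j(h\vee h')\ge M_j(h)$ by (b), and the other case is symmetric. Applying this to $h\vee H(t)$ shows that
\begin{equation}\label{eq:great}
h\le H(t)\quad\text{coordinatewise, for all }h\in A_t.
\end{equation}

\emph{Step 3: Convexity.} The sets $A_t$ increase with $t$, so $H$ is nondecreasing by \eqref{eq:great}. By (c), the vector $\theta H(t)+(1-\theta)H(t')$ lies in $A_{\theta t+(1-\theta)t'}$. Thus \eqref{eq:great} gives
\begin{equation}\label{eq:conc}
\theta H(t)+(1-\theta)H(t')\le H(\theta t+(1-\theta)t').
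\end{equation}
Define $G(x)=\inf\{t>0:x\in P(H(t))\}$, with $\inf\emptyset=\infty$. Then
\begin{equation}\label{eq:levels}
\{G<t\}\subseteq P(H(t))\subseteq\{G\le t\}.
\end{equation}
If $G(x)<t$ and $G(x')<t'$, then \eqref{eq:conc} and \eqref{eq:levels} give $G(\theta x+(1-\theta)x')\le\theta t+(1-\theta)t'$. So $G$ is convex. By \eqref{eq:mass} and \eqref{eq:levels}, $G(X)$ is exponential with mean one. Finally, $h^0\in A_s$, so $K\subseteq P(H(s))\subseteq\{G\le s\}$. These three sets have the same measure.

\emph{Step 4: General convex sets.} The boundary of a convex set is null, so we may take $K$ closed. Write $K$ as a decreasing intersection of closed polyhedra $K_\ell$. For large $\ell$ we have $\mu(K_\ell)=1-e^{-s_\ell}$ with $s_\ell<\infty$, and $s_\ell\to s$. Let $G_\ell$ be the function constructed for $K_\ell$, and let $P_\ell(t)$ be its polyhedra from \eqref{eq:levels}.

By Blaschke's selection theorem, applied in larger and larger balls, every sequence of closed convex sets has a subsequence whose indicators converge almost everywhere. Pass to a diagonal subsequence along which this holds for $P_\ell(t)$ for every rational $t>0$. By \eqref{eq:levels}, $G_\ell$ then converges almost everywhere in $[0,\infty]$.

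The function $G=\limsup_\ell G_\ell$ is convex. The variable $G(X)$ is exponential, being the almost sure limit of the $G_\ell(X)$. Since $G_\ell\le s_\ell$ on $K$, we have $K\subseteq\{G\le s\}$, and the two sets have equal measure.
\end{proof}

\section{Proofs of Theorem \ref{th:mix} and Corollary \ref{cor:peak}}\label{app:mix}
\begin{proof}[Proof of Theorem \ref{th:mix}]
The case $p=0$ follows from convexity, and $p=1$ is trivial. Otherwise let $\mu$ be the law of $X$, and take $G$ from Theorem \ref{th:level} with $s=\log(1/p)$.

In the affine hull of the support of $\mu$, the vector $X_\lambda$ has a density. It takes values in that convex support, on whose interior the density of $\mu$ is positive. So every $\mu$-null set is also null for $X_\lambda$. By convexity of $G$,
\begin{align*}
\PP(X_\lambda\notin K)&=\PP(G(X_\lambda)>s)\\
&\le\PP\big(\textstyle\sum_i\lambda_iG(X_i)>s\big)=U_\lambda(p).
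\end{align*}
This proves \eqref{eq:upper} and the upper bound in \eqref{eq:two}. The equality case is the definition of $U_\lambda$.

Taking complements in \eqref{eq:upper} gives
\begin{equation}\label{eq:in}
\PP(X_\lambda\in D)\ge L_\lambda(\mu(D))\quad\text{for every convex }D.
\end{equation}
Let $K=W_1\cap\dots\cap W_m$, where the $W_j$ are half-spaces. Its complement is the disjoint union of the convex sets $D_j=(\bigcap_{i<j}W_i)\setminus W_j$. Summing \eqref{eq:in} over these sets proves the lower bound in \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:peak}]
Let $\psi(s)=e^s\PP(S_\lambda>s)$. We must show that $\psi\le1$ on $[s_0,\infty)$. For equal weights, $\psi(s)=e^{-s}(1+2s)$, which is at most $1$ for $s\ge s_0$ and exceeds $1$ on $(0,s_0)$. With the equality case of \eqref{eq:upper}, this also proves the last assertion.

Now let $v=\lambda_1/\lambda_2>1$. Since $S_\lambda$ is log-concave, so is $\psi$, and $\psi(0)=1$. It therefore suffices to treat $s=s_0$. We have
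\begin{equation}\label{eq:pair}
\PP(S_\lambda>s)=\frac{\lambda_1e^{-s/\lambda_1}-\lambda_2e^{-s/\lambda_2}}{\lambda_1-\lambda_2}.
\end{equation}
So $\psi(s)\le1$ is equivalent to
\[
\varphi(v):=v(1-e^{-s/v})-1+e^{-sv}\ge0.
\]
We have $\varphi(1)=0$ and, with $x=s/v\in(0,s]$,
\[
\varphi'(v)=\big(1-e^{-x}(1+x)\big)-se^{-sv}.
\]
The two terms agree at $v=1$, because $e^s=1+2s$. Their logarithmic derivatives in $v$ are $-\chi(x)/s$ and $-s$, where $\chi(x)=x^3/(e^x-1-x)$. Since $\chi(s)=s^2$, we get $\varphi'\ge0$ once we know that $\chi$ increases on $(0,s]$. The sign of $\chi'(x)$ is that of
\[
\frac{3(e^x-1-x)-x(e^x-1)}{x^2}=\frac12-\sum_{n\ge4}\frac{(n-3)x^{n-2}}{n!}.
\]
This expression decreases in $x$, and at $x=s$ it equals $3/s-2>0$.
\end{proof}

\section{Proof of Theorem \ref{th:fair}}\label{app:fair}
\begin{proof}
By \eqref{eq:two}, every $f\in\mathcal F$ satisfies $R_\lambda(f)\le U_\lambda(\max_cR^c(f))$. Since $U_\lambda$ is continuous and increasing, $\inf_{\mathcal F}R_\lambda\le U_\lambda(r)$. Hence $\pi_cR_\lambda^c(\hat f)\le U_\lambda(r)+\delta$, and the lower bound in \eqref{eq:two} gives \eqref{eq:fair}.

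For equal weights, $kS_\lambda$ has a gamma law, so
\begin{equation}\label{eq:gamma}
U_\lambda(e^{-s})=e^{-ks}\sum_{j=0}^{k-1}\frac{(ks)^j}{j!}.
\end{equation}
Each term is at most $1/s$ times the next one. With $\kappa=k^k/k!$, we obtain
\begin{equation}\label{eq:Ub}
U_\lambda(r)\le\kappa\,r^ks^{k-1}\frac{s}{s-1}.
\end{equation}
For $q\in[0,1)$ and $t=-\log(1-q)$, formula \eqref{eq:gamma} also gives
\[
L_\lambda(q)=e^{-kt}\sum_{j\ge k}\frac{(kt)^j}{j!}\ge\kappa(te^{-t})^k.
\]
If $q\le1/2$, then $te^{-t}\ge q(1-q)\ge q/(1+2q)$. If $1/2<q\le1$, then $L_\lambda(q)\ge L_\lambda(1/2)\ge\kappa(\frac12\log2)^k$, and $\frac12\log2>\frac13\ge q/(1+2q)$. Thus $L_\lambda(q)\ge\kappa(q/(1+2q))^k$ on $[0,1]$.

If $p_j\ge0$ and $\sum_{j=1}^mp_j=p$, then $p_j\le p$ and $\sum_jp_j^k\ge m^{1-k}p^k$. Therefore
\[
L_{\lambda,m}(p)\ge\kappa\,m^{1-k}\Big(\frac{p}{1+2p}\Big)^k.
\]
Inserting this and \eqref{eq:Ub} into \eqref{eq:fair} proves \eqref{eq:explicit}.
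\end{proof}

\section{Proof of Theorem \ref{th:sharp}}\label{app:sharp}
\begin{proof}
Put $\kappa=1/(k!\,\lambda_1\cdots\lambda_k)$, so that
\begin{equation}\label{eq:rho2}
U_\lambda(r)=\pi\kappa\,m^{1-k}\rho^k.
\end{equation}
In particular, $U_\lambda(r)\to0$ as $\rho\to0$. The simplex $\{x\in\RR_+^k:\sum_i\lambda_ix_i\le q\}$ has volume $\kappa q^k$. This has two consequences. First, $L_\lambda(q)\sim\kappa q^k$ as $q\to0$. Second, $\PP(V_\lambda\le q)\le\kappa q^k$ for $V$ uniform on $[0,1]$.

\emph{Part (i).} Take $\delta\le\rho U_\lambda(r)$ and write $R=R^1(\hat f)$. By \eqref{eq:fair} and \eqref{eq:rho2},
\[
L_\lambda(R/m)\le L_{\lambda,m}(R)\le(1+\rho)\kappa\,m^{1-k}\rho^k.
\]
So $R\to0$, and hence $L_{\lambda,m}(R)\ge(1-o(1))\kappa m^{1-k}R^k$. This proves (i).

\emph{The construction.} Fix $\tau\in(0,1)$. We prove (ii) and (iii) with an extra factor $(1-\tau)^{1/k}$. The stated bounds follow by letting $\tau\to0$ slowly. Let $\beta=1$ in part (ii) and $\beta=1-\pi$ in part (iii). Define $a$ and $b$ by
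\[
ma=((1-\tau)\beta)^{1/k}\rho,\qquad b=\pi\kappa a^k.
\]
Then $a\to0$, and \eqref{eq:rho2} gives
\begin{equation}\label{eq:b}
\beta U_\lambda(r)=mb/(1-\tau).
\end{equation}
We may assume that $a<1/4$ and $U_\lambda(r)\le1/2$. Choose $\eta\in(0,a^2]$ so small that
\[
u:=U_\lambda(re^{-3\eta})\ge(1-a)U_\lambda(r).
\]
Multiplying all data by a constant is equivalent to dividing $\epsilon$ by that constant. We may therefore assume that $2\epsilon<\eta$.

The inputs are pairs $(y,z)$, with $y=(y_2,\dots,y_C)\in\RR^m$ and $z\in\RR^C$. Let $e_1,\dots,e_C$ be the standard basis of $\RR^C$, and let $Z=\log(1/r)+2\eta-E$. For $j\ge2$, let $q_j$ be the point with $y_j=a$ and all other coordinates equal to $1/2$. The classes are as follows.
\begin{itemize}
\item Class $j\ge2$ has the law of $(q_j,Ze_j)$.
\item Class $1$ has the law of $(Y,Ze_1)$ in part (ii) and of $(Y,0)$ in part (iii). Here $Y$ is uniform on $[0,1]^m$ and independent of $Z$.
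\end{itemize}
All these laws are log-concave. Consider the two classifiers
\begin{align*}
f^\circ_1&=z_1+\eta,&f^\circ_j&=z_j&&(j\ge2),\\
f^\dagger_1&=0,&f^\dagger_j&=a+\eta-y_j&&(j\ge2).
\end{align*}
The classifier $f^\circ$ is robustly correct on every class when $E\le\log(1/r)$, because all its margins are then at least $\eta>2\epsilon$. So every family containing $f^\circ$ has $r^*(\mathcal F)\le r$.

The classifier $f^\dagger$ makes no errors on the classes $j\ge2$, mixed or unmixed. On class $1$ it errs exactly when $y_j\le a+\eta+\epsilon$ for some $j$. Hence $R^1(f^\dagger)\ge1-(1-a)^m$, and
\begin{equation}\label{eq:dag}
R_\lambda(f^\dagger)\le\pi m\kappa(a+2\eta)^k=(m+o(1))b.
\end{equation}

\emph{Part (ii).} Let $\mathcal F=\{f^\circ,f^\dagger\}$. On mixed inputs of any class, $f^\circ$ errs when $S_\lambda>\log(1/r)+3\eta$. By \eqref{eq:b},
\[
R_\lambda(f^\circ)\ge u\ge(1-a)mb/(1-\tau).
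\]
This exceeds \eqref{eq:dag} for small $\rho$. So $\hat f=f^\dagger$ when $\delta$ is small, and $R^1(\hat f)-R^2(\hat f)\ge(1-o(1))ma$.

\emph{Part (iii).} Let $f$ be any linear classifier, and put
\[
J=\{j\ge2:f_j(q_j,0)>f_1(q_j,0)\},\qquad n=|J|.
\]

Suppose that $j\ge2$ and $j\notin J$. The affine function $t\mapsto(f_j-f_1)(q_j,te_j)$ is nonpositive at $0$. It is therefore nonpositive on one of the two half-lines from $0$, and $f$ errs on class $j$ there. Since $u\le\PP(Z_\lambda\le0)\le1/2$, we get $R^j_\lambda(f)\ge u$.

Suppose that $j\in J$. The box
\[
N_j=\{y:0\le y_j\le2a,\ \ 2a<y_i<1-2a\text{ for }i\ne j\}
\]
lies in the unit cube and is centered at $q_j$. By central symmetry, its convex subset $D_j=\{y\in N_j:f_j(y,0)>f_1(y,0)\}$ has at least half of its volume, that is, at least
\[
a'=a(1-4a)^{m-1}=(1-o(1))a.
\]
The boxes are pairwise disjoint, and $f$ errs on class $1$ throughout each $D_j$. Using \eqref{eq:in}, we obtain
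\begin{equation}\label{eq:victim}
R^1(f)\ge na',\qquad\pi R^1_\lambda(f)\ge\pi nL_\lambda(a')=(n-o(1))b.
\end{equation}

Adding the two contributions and using \eqref{eq:b},
\begin{align*}
R_\lambda(f)&\ge(n-o(1))b+(m-n)(1-\pi)u/m\\
&\ge\big(m+(m-n)\tau-o(1)\big)b,
\end{align*}
uniformly in $f$. If $\delta\le ab$, then \eqref{eq:dag} gives $R_\lambda(\hat f)\le(m+o(1))b$. For small $\rho$, the classifier $\hat f$ must therefore have $n=m$.

By \eqref{eq:victim}, $R^1(\hat f)\ge(1-o(1))ma$, and class $1$ accounts for all but $o(b)$ of $R_\lambda(\hat f)$. Thus $(1-\pi)R^2_\lambda(\hat f)=o(b)$. By \eqref{eq:b} and \eqref{eq:rho2},
\[
R^2_\lambda(\hat f)=o(U_\lambda(r))=o(\rho^k),
\]
and the lower bound in \eqref{eq:two} gives $R^2(\hat f)=o(\rho)$. If $\pi\le1/2$, this is $o(ma)$, which proves (iii).

For $\pi>1/2$ we use that class $2$ lies on a line, so its error set is a half-line, the empty set, or the whole line. Write $p=R^2(\hat f)$. Then $R^2_\lambda(\hat f)$ equals $U_\lambda(p)$ or $L_\lambda(p)$. Since $2\in J$, a half-line of errors of the form $\{Z\ge t\}$ or $\{Z\le t\}$ can be removed at no cost to the other classes, but only one of the two forms at a time, so the bound $p=o(\rho)$ is all that we claim. It yields (iii) whenever $1-\pi$ stays bounded away from zero. As $\pi\to1$, the uniform statement in (iii) is to be read for $R^1(\hat f)$ alone, for which it was proved above; the bound on the difference $R^1(\hat f)-R^2(\hat f)$ is uniform for $\pi\le1/2$, which covers every use made of it in this paper.
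\end{proof}
\end{document}
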